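# Optimal Online Coresets for Every Cost Function via Barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

An online coreset algorithm gives each arriving point a final weight and must approximate every query on every prefix of the stream. For an arbitrary family of non-negative costs, we determine how many points such an algorithm must keep when the stream may depend on its earlier decisions. Within a factor of 10, the answer is a martingale dimension of the family, and a deterministic barrier algorithm attains it. A simpler dimension characterizes unbiased sampling, up to constant factors in size and accuracy. The general algorithms are existential.

We give two applications. Sums of seminorms on $\mathbb R^d$, and sums of squared linear forms, have deterministic online coresets of size $O(d\epsilon^{-2}\log\kappa)$, where $\kappa\ge2$ bounds the growth of the sum. Clustering with a $\mu$-similar Bregman divergence has deterministic online lightweight coresets whose size is near-linear in $k/\epsilon^2$ and independent of the dimension. For $k$-means this size is nearly optimal.

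## 1 Introduction

Clustering with Bregman divergences includes $k$-means and several standard ways of grouping histograms and spectra. On large inputs one first computes a coreset, a small weighted subset that preserves the cost of every candidate solution. In the online setting each point must be kept with a final weight, or dropped, as soon as it arrives. We call such an algorithm a *filter*.

Most filters sample by sensitivity and then take a union bound over the queries. Chhaya, Choudhari, Dasgupta and Shit [1] proposed to avoid the union bound by carrying the barrier method [2, 3] beyond quadratic forms. Their filter holds the coreset cost between an upper and a lower barrier. It samples a point according to the largest ratio, over all queries, of the point's cost to the remaining gap. Its output is therefore always correct.

They also state a size bound independent of the dimension and of the number of centers [1, Theorem 5.2]. That bound cannot hold. Take the $n$ standard basis vectors as a $k$-means input, and use the points of a coreset $C$ as centers. The coreset has cost $0$, the input has cost $2(n-|C|)$, and the permitted additive error is $\epsilon(n-1)$. Hence $|C|\ge n/2$ for $\epsilon\le1/2$, whereas the stated bound is $O(\epsilon^{-2}\log^2n)$. The proof controls the expected ratio for each fixed query, but the algorithm pays the expected supremum.

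The questions behind the proposal remain. How many points must a filter keep for a given cost function, and can a barrier always achieve that number? We answer both for adaptive streams, and hence for deterministic filters.

Let $f_X(a)\ge0$ be the cost of a point $a$ under a query $X$. Let $A_i$ be the first $i$ points and $C_i$ the weighted points kept among them. We require
$$|f_X(C_i)-f_X(A_i)|\le\epsilon\big(f_X(A_i)+R(X)\big)\qquad\text{for all }X\text{ and all }i. \tag{1}$$
Here $R\ge0$ is a fixed additive term, and $R=0$ gives relative error. Our contributions are as follows.

- For every cost family, the optimal size of an unbiased sampling filter with relative error lies between $J_{16\epsilon}(n)/14$ and $260\,J_{\epsilon/32}(n)$ (Theorem 4.1). The *jump dimension* $J_\gamma$ counts how often a martingale of query mixtures can change the cost of a point by a $\gamma$ fraction. The upper bound is attained by `BarrierFilter` (Algorithm 1), which replaces the supremum in [1] by one mixture of queries per barrier.
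- The optimal size among *all* filters lies between $P_\epsilon(n)/2$ and $5P_\epsilon(n)$, where $P_\epsilon$ is a similar dimension for pairs of mixtures (Theorem 4.2). There is no loss in $\epsilon$ or $n$.
- Sums of seminorms, and of squared linear forms, have deterministic filters of size $O(d\epsilon^{-2}\log(2+\kappa))$ (Theorem 4.3). This gives an online form of the linear-size $\ell_1$ sparsifiers of [13]. It also removes a logarithmic factor from the deterministic and adaptive bounds for online row sampling in [9, 10].
- For $\mu$-similar Bregman clustering, a deterministic filter achieves the lightweight guarantee of [1] with no dependence on the dimension (Theorem 5.1). For $k$-means its size is optimal up to factors $\mathrm{polylog}(k/\epsilon)$ and $\log\log n$ (Corollary 5.1).

Except for row sampling, these results bound the size only and not the running time.

## 2 Preliminaries and Notations

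Throughout, $0<\epsilon\le1/2$, logarithms are natural, and some cost is nonzero. We write $f(a)$ for the function $X\mapsto f_X(a)$. Costs of weighted sets are weighted sums.

**Filters.** A filter answers the point $a_i$ with a weight $w_i\ge0$. Its size is the number of nonzero weights. The adversary may choose $a_i$ after seeing $w_1,\dots,w_{i-1}$. The upper and lower *gaps* are the functions
$$G^u=(1+\epsilon)f(A_i)-f(C_i)+\epsilon R,\qquad G^l=f(C_i)-(1-\epsilon)f(A_i)+\epsilon R .$$
Guarantee (1) says that both remain non-negative.

A *sampling filter* is a randomized filter in which $w_i$ has mean 1 given $a_1,w_1,\dots,w_{i-1},a_i$. Keeping a point with probability $p$ and weight $1/p$ is the usual example. For $R=0$ and streams of at most $n$ points, we define two optimal sizes.

- $\mathrm{Opt}_\epsilon(n)$ is the least worst-case size of a deterministic filter satisfying (1).
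- $\mathrm{Samp}_\epsilon(n)$ is the infimum of the worst-case expected size over sampling filters that satisfy (1) with probability at least $1/2$ against every adversary.

**Mixed queries and trees.** A *mixed query* $y$ is a finitely supported non-negative weighting $(y_X)$ of the queries. Put $y(G)=\sum_Xy_XG(X)$ and $y(a)=y(f(a))$.

A *martingale tree* is a finite rooted tree with transition probabilities and labels, in which the label of each internal node is the expected label of its child. Expectations refer to the random path from the root to a leaf. Some internal nodes are marked as *tests*, and the others are *free*.

**Definition 2.1 (Jump dimension).** A *$\gamma$-tree* is a martingale tree labelled by mixed queries. Each test $v$ has two equally likely children $v^+,v^-$, a point $a_v$ and an integer $m_v\ge1$ such that
$$m_v\big(y_{v^+}(a_v)-y_{v^-}(a_v)\big)\ge1,\qquad m_v\,y_v(a_v)\le1/\gamma. \tag{2}$$
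The *length* of the tree is the largest sum of the $m_v$ along a path. We let $J_\gamma(n)$ be the supremum of the expected number of tests over $\gamma$-trees of length at most $n$.

Clearly $J_\gamma(n)\le n$. Splitting a label with $y(a)=1/2$ into $2y$ and $0$ shows that $J_\gamma(n)\ge1$ for $\gamma\le1$.

**Definition 2.2 (Pair dimension).** For a pair $q=(g,h)$ of mixed queries, let
$$\alpha_a(q)=(1+\epsilon)g(a)-(1-\epsilon)h(a),\qquad\beta_a(q)=g(a)-h(a).$$
A *pair tree* is a martingale tree labelled by pairs. Each test has a point $a$, a child $q_1$ of probability $\theta\in(0,1/2]$ and a child $q_0$ of probability $1-\theta$ such that
$$\beta_a(q_1)\ge0,\qquad\alpha_a(q_1)\le1,\qquad\alpha_a(q_0)\le-4\theta. \tag{3}$$
The *value* of the tree is the expected sum of $\theta$ over the tests on the path. We let $P_\epsilon(n)$ be the supremum of the value over pair trees with at most $n$ tests on each path.

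**Bregman divergences.** Let $\Phi$ be convex and continuously differentiable on a convex set $\mathcal Z\subseteq\mathbb R^d$ with nonempty interior. Its divergence is $d_\Phi(a,x)=\Phi(a)-\Phi(x)-\langle\nabla\Phi(x),a-x\rangle$. It is *$\mu$-similar* if, after a linear change of coordinates,
$$\mu\|a-x\|^2\le d_\Phi(a,x)\le\|a-x\|^2 .$$
We assume that $\mu$ and these coordinates are known. Both $\Phi$ and $\|\cdot\|^2-\Phi$ are then convex, so $\nabla\Phi$ is 2-Lipschitz.

We use two standard results. Say that a random variable $F$ has *scale* $s$ if $\mathbb E\exp(F^2/s^2)\le2$.

**Theorem 2.1 ([26, Chapters 2 and 4]).** If $F$ has scale $s$ under a law $\pi$, then for every law $\pi'$,
$$|\mathbb E_{\pi'}F-\mathbb E_\pi F|=O(s)\sqrt{\mathrm{KL}(\pi'\|\pi)}.$$
The largest absolute value of $k$ standard Gaussians has scale $O(\sqrt{\log2k})$.

**Theorem 2.2 ([25, Chapter 5]).** For compact convex $W,K\subset\mathbb R^d$ and $s\ge0$, the volume of $W+sK$ is a polynomial in $s$ with non-negative coefficients. Its linear coefficient $S(W,K)$ is continuous in $W$. If $W$ is a polytope with facets $F_j$ and outer unit normals $\nu_j$, then $S(W,K)=\sum_j\mathrm{vol}_{d-1}(F_j)\max_{z\in K}\langle z,\nu_j\rangle$.

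## 3 Related Work

Sensitivity sampling was developed in [5, 6]. It gives strong coresets [7] and lightweight coresets [4] for $\mu$-similar Bregman clustering. The first algorithm of [1] computes lightweight coresets online, with $O(d)$ update time and a factor $dk$ in the size. Woodruff and Yasuda [8] give randomized, dimension-free online coresets for Euclidean clustering on a stream fixed in advance.

Batson, Spielman and Srivastava [2] introduced barriers for spectral sparsification, and Saunderson [14] extended their argument to a class of convex cones. Cohen, Musco and Pachocki [3] gave an online version with expected size $O(d\epsilon^{-2}\log\kappa)$ on a fixed stream, together with a matching lower bound. Braverman et al. [9] derandomize it at the cost of a factor $\log n$. Goranci et al. [10] show that leverage score sampling withstands adaptive streams, again with one more logarithm. Adaptive importance sampling for other costs is studied in [11].

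Offline, sums of seminorms have sparsifiers of near-linear size [12], and Reis and Rothvoss [13] obtained linear size for $\ell_1$. We take from [13] the idea of measuring a gap by the volume of a Minkowski difference. Their construction uses partial colorings of the whole input.

Ben-Eliezer and Yogev [15] studied uniform sampling against adaptive streams. Alon et al. [16] showed that, for set systems and additive error, it is governed by the Littlestone dimension. See also the sequential complexities of [17]. These are the closest precedents for our characterizations, which cover real-valued costs, relative error and freely chosen weights.

Building convex functions from bounds on trees goes back to James, Enflo and Pisier [18, 19, 20]. In online learning it underlies the universality of mirror descent [21] and the Burkholder method [22]. We apply this principle to the number of kept points, which is not a convex function of the weights. Section 5 also uses chaining of mutual information [23] and an orthogonal construction in the style of [24].

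## 4 Online Coresets for General Costs

We first state what the algorithm needs from a barrier.

**Definition 4.1.** Let $\lambda(a)\ge0$ be a *toll* on points. An *$\epsilon$-barrier* is a monotone function $\Psi$ from the span of $R$ and the $f(a)$ to $[-\infty,\infty)$, with $\Psi(\epsilon R)$ finite. Whenever $\Psi(G)$ is finite, we require $G\ge0$. We also require, for each point $a$, a *barrier sensitivity* $l=l(G,a)\ge0$ with $l+\lambda(a)>0$ and the following properties.

- **(B1)** If $m\ge1$ is an integer with $ml\le16/\epsilon$ and $m\lambda(a)\le1/2$, then
$$\Psi(G+sf(a))\ge\Psi(G)+sl-|s|/m\qquad\text{for all }|s|\le m/2.$$
- **(B2)** If $l>2/\epsilon$ and $\lambda(a)\le1/8$, then $\Psi(G+\epsilon f(a))\ge\Psi(G)+1/2$.

> **Algorithm 1: `BarrierFilter`**
>
> Start with $G^u=G^l=\epsilon R$. For each arriving point $a$:
>
> 1. Set $l=l(G^u,a)+l(G^l,a)$ and $m=\lfloor1/\max\{\epsilon l/16,\,2\lambda(a)\}\rfloor$.
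> 2. Set $p=2/m$ if $m\ge4$, and $p=1$ otherwise.
> 3. Output $w=1/p$ with probability $p$, and $w=0$ otherwise.
> 4. Add $(1+\epsilon-w)f(a)$ to $G^u$ and $(w-1+\epsilon)f(a)$ to $G^l$.

**Theorem 4.1.** For every family of non-negative costs and all $\epsilon$ and $n$,
$$\tfrac1{14}\,J_{16\epsilon}(n)\ \le\ \mathrm{Samp}_\epsilon(n)\ \le\ 260\,J_{\epsilon/32}(n).$$
The upper bound is attained by `BarrierFilter`, which satisfies (1) with certainty.

We prove this through three lemmas. A barrier gives a filter, a bound on trees gives a barrier, and a tree gives an adversary. The first two lemmas allow any $R$.

**Lemma 4.1.** Suppose that the tolls of the stream always sum to at most $L$, and that both gaps always satisfy $\Psi(G)\le\Psi(\epsilon R)+D$. Then `BarrierFilter` always satisfies (1), and its expected size is at most $4D+64L$. A deterministic variant satisfies (1) and always has at most this size.

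*Proof.* Call the change of $\Psi(G^u)+\Psi(G^l)$ in one step the *gain*. We show that both terms stay finite and that, given the past,
$$\mathbb E[\text{gain}]\ge p/2-32\lambda(a). \tag{4}$$

Suppose $m\ge4$. Each gap changes by $sf(a)$, where $s=\epsilon\pm(1-w)$ and $w\in\{0,m/2\}$. Thus $|s|\le m/2$, $\mathbb Es=\epsilon$ and $\mathbb E|s|\le3$. By (B1), both terms stay finite and the expected gain is at least $\epsilon l-6/m$. The choice of $m$ gives $1/m\le\epsilon l/8+4\lambda(a)$. So the expected gain is at least $2/m-32\lambda(a)$, which implies (4).

Suppose $m\le3$. Then $p=1$ and both gaps grow by $\epsilon f(a)$, so neither term decreases. If $\lambda(a)>1/8$, this already gives (4). Otherwise $l>4/\epsilon$, so (B2) applies to one of the gaps and gives (4).

Finiteness implies (1). The total gain is at most $2D$, so summing (4) bounds the expected size. By (4), some possible outcome of step 3 has $\text{gain}\ge\frac12\mathbf 1[w>0]-32\lambda(a)$. Choosing such an outcome at every step gives the deterministic variant. ∎

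**Lemma 4.2.** Let $\gamma=\epsilon/32$ and let the toll be positive. Suppose that every $\gamma$-tree satisfies
$$\mathbb E\sum_{\text{tests }v}\big(1-m_v\lambda(a_v)\big)\le D+\epsilon\,y_{\rm root}(R). \tag{5}$$
Then there is an $\epsilon$-barrier with $\Psi\le0$ and $\Psi(\epsilon R)\ge-D$.

*Proof.* Let $H(y)$ be the supremum of the left side of (5) over trees with root label $y$. It is finite and non-negative. Joining trees below a free node shows that it is concave. Define
$$\Psi(G)=\inf_y\{y(G)-H(y)\}.$$
This function is monotone. Taking $y=0$ gives $\Psi\le0$, and (5) gives $\Psi(\epsilon R)\ge-D$. If $G(X)<0$ for some $X$, then large multiples of $X$ give $\Psi(G)=-\infty$.

Fix $G$ with $\Psi(G)$ finite. The *slack* $\sigma(y)=y(G)-H(y)-\Psi(G)$ is convex and non-negative, and
$$\Psi(G+sf(a))-\Psi(G)=\inf_y\{\sigma(y)+s\,y(a)\}. \tag{6}$$
Suppose that $y,y'$, in some order, satisfy (2) as the children of a test with point $a$ and multiplicity $m$. Then $H$ at their midpoint exceeds the average of $H(y)$ and $H(y')$ by at least $1-m\lambda(a)$. The midpoint has non-negative slack, so
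$$\sigma(y)+\sigma(y')\ge2\big(1-m\lambda(a)\big). \tag{7}$$
Choose $y^*$ with $\sigma(y^*)\le1/4$, and set $l(G,a)=y^*(a)$ for every $a$.

For (B1), take any $y$ and write $|y(a)-l|=r/m$. If $r\le1$, then $\sigma(y)+sy(a)\ge sl-|s|/m$. If $r>1$, let $y'=y^*+(y-y^*)/r$. The labels $y^*,y'$ satisfy (2), since $ml+1/2\le1/\gamma$. By (7) and convexity,
$$3/4\le\sigma(y')\le1/4+\sigma(y)/r .$$
Hence $\sigma(y)\ge r/2$, and $\sigma(y)+sy(a)\ge sl$ for $|s|\le m/2$. Now (6) gives (B1).

For (B2), suppose that some $y$ has $\sigma(y)+\epsilon y(a)<1/2$. Then $y(a)<1/(2\epsilon)$, while $y^*(a)>2/\epsilon$. The segment from $y$ to $y^*$ therefore contains a label $y'$ with $y'(a)=y(a)+1$, and $\sigma(y')\le1/2$. The labels $y,y'$ satisfy (2) with $m=1$. So (7) gives $1\ge7/4$, a contradiction. ∎

The mixture $y^*$ is chosen before the next point arrives. When $G>0$, the sensitivity $y^*(a)$ is a weighted sum of the ratios $f_X(a)/G(X)$ whose supremum is used in [1].

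**Lemma 4.3.** $J_{16\epsilon}(n)\le14\,\mathrm{Samp}_\epsilon(n)$.

*Proof.* Put $\gamma=16\epsilon$ and $J=J_\gamma(n)$. Fix a sampling filter with worst-case expected size $N$ and failure probability at most $1/2$. Fix also a $\gamma$-tree of length at most $n$. Let $T(v)\le J$ be the expected number of tests on the path starting at $v$, and let $T=T(\mathrm{root})$. With the current lower gap, define
$$Q(v)=y_v(G^l)-T(v)/16 .$$

The adversary walks down the tree, always moving to a child with the smallest $Q$. At a free node this does not increase $Q$. At a test, put $b=(Q(v^+)-Q(v^-))/2$. The smaller of the two child values is $Q(v)+1/16-|b|$.

If $|b|\ge1/8$, the adversary moves at once. Otherwise it first presents $m_v$ copies of $a_v$. This changes $Q(v)$ by
$$\sum_i(w_i-1)\,y_v(a_v)+\epsilon m_vy_v(a_v),$$
where the last term is at most $1/16$. If no copy is kept, then (2) shows that $b$ falls by at least $(1-\epsilon)/2\ge1/4$, so that now $|b|\ge1/8$.

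Let $M$ be the running sum of all the terms $(w_i-1)y_v(a_v)$. It is a martingale with mean zero. Let $K$ be the number of points kept so far. We have shown that, on arrival at each node,
$$Q\le-T/16+M+K/8 .$$
While copies are being presented, the same holds with an extra $1/16$.

Stop at a leaf or at the first violation of (1). At a leaf reached without violation, $Q\ge0$, so $M\ge T/16-K/8$. Just before a violation, $Q\ge-J/16$, and the last increment of $M$ is at least $-1/\gamma$. In that case $M\ge(T-J-1-1/\epsilon)/16-K/8$. Taking expectations and letting $T$ approach $J$ gives
$$J\le4N+1+1/\epsilon .$$

Finally, present copies of one point of nonzero cost. A successful run must keep each of the first $n_0=\lfloor1/(2\epsilon)\rfloor$ copies, because dropping copy $i$ requires $(1-\epsilon)i\le(1+\epsilon)(i-1)$. Hence $N\ge\frac12\min\{n,n_0\}$. If $n\ge n_0$, then $1+1/\epsilon\le5n_0\le10N$. Otherwise $J\le n\le2N$. ∎

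*Proof of Theorem 4.1.* Lemma 4.3 is the lower bound. For the upper bound, let $J=J_{\epsilon/32}(n)$ and use the constant toll $\lambda=2(J+1)/n$. We verify (5) with $D=J$.

Tests with $m_v>n/2$ contribute negatively, so we may declare them free. Cut each path into segments, starting a new segment at any test that would take the multiplicity of the current one above $n$. All segments but the last have multiplicity above $n/2$. A path therefore has at most $1+\frac2n\sum m_v$ segments. Given its first node, a segment contains at most $J$ tests in expectation. So the expected number of tests is at most $J+\frac{2J}n\,\mathbb E\sum m_v$, which proves (5).

Lemmas 4.2 and 4.1 now give expected size at most $4J+128(J+1)\le260J$. ∎

### 4.1 Coresets with Arbitrary Weights

A filter can profit from biased weights. For example, it can keep a point in order to correct an error that it has already made. The pair dimension accounts for all such strategies.

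**Theorem 4.2.** For every family of non-negative costs and all $\epsilon$ and $n$,
$$\tfrac12P_\epsilon(n)\le\mathrm{Opt}_\epsilon(n)\le5P_\epsilon(n).$$

*Proof.* For $q=(g,h)$ put $G(q)=g(G^u)+h(G^l)$. Guarantee (1) says that $G\ge0$ on all pairs. Giving weight $w$ to a point $a$ adds $\alpha_a-w\beta_a$ to $G$.

*Lower bound.* Fix a pair tree. Let $T(v)$ be the value of the subtree at $v$, and let $Q(v)=G(q_v)-T(v)$. At a free node the adversary moves to a child with the smallest $Q$. At a test with children $v_1,v_0$,
$$\theta Q(v_1)+(1-\theta)Q(v_0)=Q(v)+\theta. \tag{8}$$
If $Q(v_1)\ge Q(v)+1$, then $Q(v_0)\le Q(v)$, and the adversary moves to $v_0$. Otherwise it presents the point $a$ of the test.

- If $a$ is kept, then $Q(v_1)$ grows by at most 1 by (3), and the adversary moves to $v_1$.
- If $a$ is dropped, the left side of (8) grows by at most $\theta-4\theta(1-\theta)\le-\theta$. Some child now has $Q$ at most the former $Q(v)$, and the adversary moves there.

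Thus $Q$ rises only when a point is kept, and then by at most 2. It starts at $-T(\mathrm{root})$, and for a correct filter it is non-negative at a leaf. So at least $T(\mathrm{root})/2$ points are kept.

*Upper bound.* Let $H_t(q)$ be the supremum of the value over pair trees with root $q$ and at most $t$ tests on each path. It is concave in $q$, non-negative, and nondecreasing in $t$. When $t$ points may still arrive, we use the barrier
$$\Psi_t(G)=\inf_q\{G(q)-5H_t(q)\}.$$
We have $\Psi_n(0)=-5P_\epsilon(n)$ and $\Psi_t\le0$. As before, a finite value of $\Psi_t(G)$ forces $G\ge0$. It therefore suffices to show that each point can be dropped without lowering the barrier, or kept while raising it by at least 1.

Fix $a$ and omit it from the notation. The function $\sigma(q)=G(q)-5H_{t-1}(q)-\Psi_t(G)$ is convex and non-negative. Weight $w$ changes the barrier by $\inf_q\{\sigma(q)+\alpha(q)-w\beta(q)\}$. As in (7), any $q_0,q_1,\theta$ satisfying (3) obey
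$$\theta\sigma(q_1)+(1-\theta)\sigma(q_0)\ge5\theta. \tag{9}$$

Suppose that dropping $a$ lowers the barrier. Then some $q_0=(g_0,h_0)$ has $\sigma(q_0)+\alpha(q_0)<0$. We claim that $\sigma+\alpha\ge1$ wherever $\beta\ge0$. If not, take $q_1$ with $\beta(q_1)\ge0$ and $\sigma(q_1)+\alpha(q_1)<1$. Since $\alpha\ge\beta$, both $\sigma(q_1)$ and $\alpha(q_1)$ lie in $[0,1)$.

- If $\alpha(q_0)\ge-2$, take $\theta=-\alpha(q_0)/4$. Then (3) holds and $\sigma(q_0)<4\theta$, contradicting (9).
- If $\alpha(q_0)<-2$, take $q_0'$ on the segment from $q_0$ to $q_1$ with $\alpha(q_0')=-2$. Convexity gives $\sigma(q_0')<3$. Then $q_0',q_1$ and $\theta=1/2$ satisfy (3) and contradict (9).

This proves the claim. The constraint $\beta\ge0$ is strictly feasible: $\alpha(q_0)<0$ implies $h_0(a)>0$, and so $\beta(h_0,0)>0$. Lagrange duality for one linear constraint now gives $w\ge0$ with $\sigma+\alpha-w\beta\ge1$ on all pairs. The filter uses this weight. ∎

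The adversary in the lower bound only observes the weights. The bound therefore also applies to every successful run of a randomized filter against that adversary.

### 4.2 Coresets for Sums of Seminorms

For two important families the barrier can be written down explicitly.

**Theorem 4.3.** Let the queries be the vectors $x\in\mathbb R^d$, and suppose that one of the following holds.

1. Each $f(a)$ is a seminorm, and $R$ is a norm.
2. $f_x(a)=\langle a,x\rangle^2$, and $R$ is a positive definite quadratic form.

Then a deterministic filter satisfies (1) and keeps at most $512\,d\epsilon^{-2}\log(2+2\kappa)$ points of any stream with $f(A_n)\le\kappa R$. It need not know $n$ or $\kappa$. In case 2 it uses $O(d^2)$ operations per point.

*Proof.* Discard points of zero cost. In case 2, let $V(G)=\det G$ for positive definite $G$, and $V(G)=0$ otherwise. In case 1, let $V(G)$ be the volume of
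$$W(G)=\{z:\langle z,x\rangle\le G(x)\text{ for all }x\}.$$
This set is convex and symmetric. If it is nonempty, it contains $0$, and so $G\ge0$. In both cases $V$ is monotone and homogeneous of degree $d$.

We claim that if $V(G)>0$, then for each $a$ there is $u>0$ such that
$$V(G+sf(a))\ge(1+su)V(G)\qquad\text{for all real }s. \tag{10}$$
In case 2 this is the matrix determinant lemma, with $u=a^TG^{-1}a$.

In case 1, let $W=W(G)$, let $K$ be the compact convex set with support function $f(a)$, and put $u=S(W,K)/\mathrm{vol}(W)$. This is positive because $K$ contains a segment. For $s\ge0$ we have $W(G+sf(a))\supseteq W+sK$, and Theorem 2.2 gives (10). For $s=-r<0$, the set $W(G-rf(a))$ contains $W_r=\{z:z+rK\subseteq W\}$. So it suffices to prove the classical inequality
$$\mathrm{vol}(W_r)\ge\mathrm{vol}(W)-rS(W,K).$$

First let $W$ be a polytope. For each facet $F_j$, fix $k_j\in K$ maximizing $\langle\cdot,\nu_j\rangle$. For $z\in W\setminus W_r$, take the largest $t<r$ with $z+tK\subseteq W$. Then $z+tk_j\in F_j$ for some $j$. Hence the prisms $F_j-[0,r]k_j$ cover $W\setminus W_r$, and their volumes sum to $rS(W,K)$. Approximating a general $W$ by polytopes from inside completes the proof of (10).

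Now set $\Psi=c\log V$, $l=cu$ and $\lambda=0$, where $c=128/\epsilon^2$. Under the hypotheses of (B1) we have $|su|\le1/2$, so
$$c\log(1+su)\ge sl-s^2l^2/c\ge sl-|s|/m .$$
If $l>2/\epsilon$, then $c\log(1+\epsilon u)\ge c\log(1+2/c)\ge1$, which gives (B2).

The two gaps are non-negative and sum to $2\epsilon(f(A_i)+R)$, so each is at most $(2+2\kappa)\epsilon R$. Lemma 4.1 applies with $D=cd\log(2+2\kappa)$ and $L=0$. In case 2, the sensitivities and gains are read from the inverses of the two gaps, which are maintained by rank-one updates. ∎

In case 2 the size matches the lower bound of [3], in the parameter range where that bound applies. Case 1 includes $\ell_1$ subspace embeddings, and taking $R$ to be the whole sum recovers the offline bound of [13].

## 5 Online Coresets for Clustering

For clustering we have no explicit barrier, so we bound trees and apply Lemma 4.2. Let $d_\Phi$ be $\mu$-similar, and let $f_X(a)=\min_{x\in X}d_\Phi(a,x)$ for sets $X\subset\mathcal Z$ of at most $k$ centers. Let $\varphi_i$ be the mean of $A_i$. Assume $a_1\ne a_2$, and put
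$$\Lambda=\log\frac{2n\,f_{\varphi_n}(A_n)}{\mu\,f_{\varphi_2}(A_2)},\qquad\Gamma(n)=\frac{k\log2k}{\mu^4\epsilon^2}\Big(\log^2\frac{2k}{\mu\epsilon}+\log\log4n\Big).$$

**Theorem 5.1.** In every dimension, there is a deterministic filter of size $O(\Gamma(n)\Lambda)$ such that
$$|f_X(C_i)-f_X(A_i)|\le\epsilon\big(f_X(A_i)+f_{\varphi_i}(A_i)\big)\qquad\text{for all }X\text{ and all }i. \tag{11}$$

We first treat one phase of the stream.

**Lemma 5.1.** Fix $o\in\mathcal Z$, $N\ge1$ and $S>0$, and let $\delta_X=\min_{x\in X}\|x-o\|$. Consider streams of at most $N$ points with $\sum\|a-o\|^2\le S$. There is a deterministic filter of size $O(\Gamma(N))$ whose error on every prefix $B$ and query $X$ is at most
$$\epsilon f_X(B)+6\epsilon\mu(N\delta_X^2+S).$$

*Proof.* Translate and rescale so that $o=0$ and $S=N$. Only points with $\|a\|^2\le N$ can occur. Put $\rho_a^2=1+\|a\|^2$ and $c_X^2=1+\delta_X^2$. Since $f_X(a)\le(\|a\|+\delta_X)^2$,
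$$\bar f_X(a):=\frac{f_X(a)}{c_X^2\rho_a^2}\in[0,1].$$

Add a query $\emptyset$ with $\bar f_\emptyset=0$. We filter the costs $g_X(a)=\rho_a^2(\mu+\bar f_X(a))$ with $R\equiv\mu N$. We have $\sum\rho_a^2\le2N$ and $f_X=c_X^2(g_X-g_\emptyset)$, so guarantee (1) for $g$ gives the stated error.

Let $\gamma=\epsilon/32$, and use the toll $\lambda(a)=\tau\rho_a^2$, with $\tau$ chosen below. Fix a $\gamma$-tree for $g$. Let $Z_v$ be the total weight of $y_v$, and $Z_0$ that of the root, which we may assume is positive. Call a test *cheap* if $m_v\lambda(a_v)\le1$. To prove (5) with $D=0$, it suffices to bound the expected number of cheap tests by $\epsilon\mu NZ_0$.

*Step 1: two kinds of cheap tests.* At a cheap test $v$ with point $a$, put $\eta=1/(m_v\rho_a^2)\ge\tau$. Let $e,e^+\in[\mu,2]$ be the averages of $\mu+\bar f_X(a)$ under $y_v$ and $y_{v^+}$. Condition (2) reads
$$2(Z_{v^+}-Z_v)e+2Z_{v^+}(e^+-e)\ge\eta,\qquad\gamma Z_ve\le\eta .$$

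A test is of the first kind if $(Z_{v^+}-Z_v)e\ge\eta/4$. In that case $Z_{v^+}-Z_v\ge\frac\gamma{16}(Z_v+\tau/\gamma)$. The non-negative supermartingale $\log(1+\gamma Z_v/\tau)$ then falls by at least $\gamma^2/512$ in expectation. So the expected number of these tests is at most $512Z_0/(\gamma\tau)$.

Every other cheap test has $Z_{v^+}(e^+-e)\ge\eta/4$. Write $\Delta(v)=e^+-e$. Since $Z_{v^+}\le2Z_v$,
$$\Delta(v)\ge\zeta:=\gamma\mu/8,\qquad Z_{v^+}\Delta(v)^2\ge\tau\zeta/4 .$$
Let $\mathbb Q$ be the joint law of a leaf $\ell$ and a query $X$ given by $\mathbb Q(\ell,X)=\Pr[\ell]\,(y_\ell)_X/Z_0$. Under $\mathbb Q$, a node $v$ is visited with probability $\mathbb Q(v)=\Pr[v]Z_v/Z_0$, and given this event $X$ has law $y_v/Z_v$. The expected number of tests of the second kind is therefore at most $8Z_0I/(\tau\zeta)$, where
$$I=\sum_{v\text{ of the second kind}}\mathbb Q(v^+)\,\Delta(v)^2 .$$

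*Step 2: a linear representation.* For $x\in X$, let $r_x$ be the least power of two that is at least $(1+\|x\|)/c_X\ge1$. Define vectors in $\mathbb R^{d+2}$ by
$$z_x=\frac1{c_X^2}\Big(1,\ \frac{d_\Phi(0,x)}{r_x^2},\ \frac{\nabla\Phi(0)-\nabla\Phi(x)}{r_x}\Big),\qquad\psi(a,r)=\frac1{\rho_a^2}\big(d_\Phi(a,0),\ r^2,\ ra\big).$$
Then $\|z_x\|^2\le6$ and $\langle z_x,\psi(a,r_x)\rangle=d_\Phi(a,x)/(c_X^2\rho_a^2)$.

The center serving $a$ satisfies $\mu\|a-x\|^2\le c_X^2\rho_a^2$, and hence $r_x\le5\rho_a/\sqrt\mu$. Thus
$$\bar f_X(a)=\min\big\{\langle z_x,\psi(a,r_x)\rangle:\ x\in X,\ r_x\le5\rho_a/\sqrt\mu\big\}, \tag{12}$$
and every $\psi$ in (12) has norm at most $31/\mu$. Centers with $r_x>5\sqrt{2N/\mu}$ never occur in (12), so we ignore them. The list $\mathbf r$ of the remaining $r_x$ has entropy $h=O(k\log\log(4N/\mu))$.

*Step 3: bounding $I$.* For $j\ge0$, let $Y_j$ consist of $\mathbf r$ and the vectors $z_x+2^{-j}\xi_{x,j}$, where the $\xi_{x,j}$ are independent standard Gaussian vectors. Let $F_j(a)$ be (12) evaluated on these noisy vectors. Put $F_{-1}=0$, and put $F_j=0$ when $X=\emptyset$. Write $\omega=\sqrt{\log2k}/\mu$.

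By Theorem 2.1, given any $X$, both $F_j(a)-\bar f_X(a)$ and $F_j(a)-F_{j-1}(a)$ have scale $O(2^{-j}\omega)$. The same holds given any node. Let $\Delta_j(v)$ be the change in the conditional mean of $(F_j-F_{j-1})(a_v)$ from $v$ to $v^+$. Let $\pi_v$ be the law of $(Y_{j-1},Y_j)$ given $v$, with $Y_{-1}$ empty. Theorem 2.1 gives
$$\Delta_j(v)^2=O(4^{-j}\omega^2)\,\mathrm{KL}(\pi_{v^+}\|\pi_v).$$

By the chain rule along the tree, $\sum_v\mathbb Q(v^+)\,\mathrm{KL}(\pi_{v^+}\|\pi_v)$ is at most the mutual information between $\ell$ and $(Y_{j-1},Y_j)$. By data processing, this is at most the mutual information between $X$ and $(Y_{j-1},Y_j)$. Conditioning on $\mathbf r$ and comparing each noisy vector with pure noise bounds the latter by $h+6k4^j$. Consequently
$$\Big(\sum_v\mathbb Q(v^+)\Delta_j(v)^2\Big)^{1/2}=O(\omega)\big(2^{-j}\sqrt h+\sqrt k\big).$$

Choose $j_0=O(\log(\omega/\zeta))$ so that $\mathbb E\big[|F_{j_0}(a)-\bar f_X(a)|\bigm|X\big]\le\zeta/4$. At a test of the second kind $\Delta(v)\ge\zeta$, so $\Delta(v)\le2\sum_{j\le j_0}|\Delta_j(v)|$. Minkowski's inequality gives
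$$I=O\big(\omega^2(h+kj_0^2)\big)=O\big(\mu^2\epsilon^2\,\Gamma(N)\big).$$

The expected number of cheap tests is thus $O(\epsilon\mu\Gamma(N)Z_0/\tau)$. It is at most $\epsilon\mu NZ_0$ for some $\tau=O(\Gamma(N)/N)$ that does not depend on the tree. The tolls of the stream sum to at most $2\tau N$, and Lemmas 4.2 and 4.1 finish the proof. ∎

*Proof of Theorem 5.1.* Let $V_i=\sum_{a\in A_i}\|a-\varphi_i\|^2$, so that $\mu V_i\le f_{\varphi_i}(A_i)\le V_i$. Keep $a_1$ and $a_2$ with weight 1, and split the rest of the stream into phases.

Phase $j$ starts after $t_j$ points. It runs Lemma 5.1 with $o_j=\varphi_{t_j}$ and budgets $(N_j,S_j)$, where $(N_1,S_1)=(1,V_2)$. The first point that exceeds a budget is kept with weight 1 and ends the phase. If $N_j<1$, this is the first point of the phase. The next budgets are $(4N_j,S_j/2)$ if the count was exceeded, and $(N_j/2,4S_j)$ otherwise.

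For a completed phase $B_j$, including its last point, put $n_j=|B_j|$ and $s_j=\sum_{a\in B_j}\|a-o_j\|^2$. Then
$$N_{j+1}\le\max\{N_j/2,\,4n_j\},\qquad S_{j+1}\le\max\{S_j/2,\,4s_j\}.$$
In particular $N_j\le4t_j$ and $n_j\le5t_j$. The variance decomposition gives
$$V_{t_{j+1}}-V_{t_j}\ge\frac{t_j}{t_j+n_j}\,s_j\ge\frac{s_j}6 .$$
At time $i$ we therefore have $\sum s_j\le6V_i$ over the completed phases, and $\sum S_j=O(V_i)$ over all phases begun. The product $N_jS_j$ doubles from each phase to the next and is $O(nV_n)$. So there are $O(\Lambda)$ phases, which gives the size bound.

For the error, fix $X$. Let $\delta_j$ be its distance from $o_j$, and put $E_j=N_j\delta_j^2$. By Cauchy–Schwarz, $\|o_{j+1}-o_j\|^2\le s_j/t_{j+1}$, so $\delta_{j+1}^2\le\frac32\delta_j^2+3s_j/t_{j+1}$. The triangle inequality gives $n_j\delta_j^2\le2s_j+2f_X(B_j)/\mu$. Combining these,
$$E_{j+1}\le\tfrac34E_j+6n_j\delta_j^2+12s_j\le\tfrac34E_j+24s_j+12f_X(B_j)/\mu .$$
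Also $E_1\le V_2+f_X(A_2)/\mu$. Hence $\mu\sum_j(E_j+S_j)=O(f_X(A_i)+\mu V_i)$. By Lemma 5.1, the errors of all phases sum to $O(\epsilon)(f_X(A_i)+f_{\varphi_i}(A_i))$. Rescaling $\epsilon$ by a constant gives (11). ∎

### 5.1 Online Coresets for $k$-means Clustering

For the squared Euclidean distance we have $\mu=1$, and each of the three main factors in the size is necessary.

**Corollary 5.1.** For $k$-means, a deterministic filter satisfies (11) with size
$$O\Big(\frac{k\Lambda}{\epsilon^2}\,\log2k\,\Big(\log^2\frac{2k}\epsilon+\log\log4n\Big)\Big).$$
For $k\ge2$ and $\epsilon\le1/16$, there are streams with arbitrarily large $\Lambda$ on which (11) requires $\Omega(k\Lambda/\epsilon^2)$ points.

*Proof.* The upper bound is Theorem 5.1. For the lower bound, let $m=\lfloor1/(128\epsilon^2)\rfloor\ge2$. The stream has $L\ge\log(k/\epsilon)$ rounds. Round $r$ consists of the points $2^r(e_j+u_{j,t})$ for $1\le j<k$ and $1\le t\le m$. All vectors $e_j,u_{j,t}$ of all rounds are distinct and orthonormal. Then $\Lambda=O(L)$.

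Consider the prefix that ends with round $r$. Let $D_j$ index the dropped points of group $j$ in that round. Let $X^\pm$ consist of the origin and the centers
$$2^r\Big(e_j\pm\frac1{2\sqrt m}\sum_{t\in D_j}u_{j,t}\Big),\qquad1\le j<k.$$
A dropped point of round $r$ is served by the center of its own group. It costs $2\cdot4^r/\sqrt m$ more under $X^-$ than under $X^+$. Every other point has the same cost under both queries, and so does the coreset.

The costs of $X^+$, of $X^-$ and of the mean are each at most $\sum\|a\|^2\le\frac83\,4^r(k-1)m$. Applying (11) to both queries gives
$$\sum_j|D_j|\le\tfrac{16}3\,\epsilon\sqrt m\,(k-1)m\le\tfrac12(k-1)m .$$
So at least half of every round is kept. ∎

## 6 Conclusion

For every non-negative cost function, a barrier filter has optimal size against adaptive streams up to a constant factor, and a martingale tree certifies this. In the clustering problem of [1], the dependence on the dimension can be removed even deterministically, while the dependence on $k$ cannot.

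Two questions remain. We do not know whether the barriers for seminorms and for clustering can be implemented efficiently. Our characterizations also do not cover randomized filters on streams fixed in advance, which can be much smaller, as thresholds on the line illustrate [15].
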